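\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE\bf Attainable Spectra of Mobile Robot Networks in a Cube:\\ Manhattan Networks Are One-Dimensional up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of mobile robots can change the eigenvalues of its communication network by moving. We ask how closely it can approach a prescribed spectrum, whatever controller it uses. We consider $n$ robots in a cube of fixed size and dimension $d$, with weights that decay exponentially in the Manhattan or Euclidean distance, and we measure multiplicative errors in the numbers $1+\lambda_k$, where $\lambda_k$ are the adjacency eigenvalues. For every target in which these numbers are at least inverse polynomial in $n$, an explicit formula gives the smallest possible error up to a power of $\log n$. For this formula the power is optimal. It follows that, in the same range, every Manhattan network with $d\ge2$ can be imitated by robots on one edge of the cube, eigenvalue by eigenvalue, within a factor $O(\log^{2d-2}n)$. This order is sharp. In contrast, some planar Euclidean spectra are polynomially far from all Manhattan spectra in every fixed dimension. The main tool is a comparison inequality for Kalman filters with different noise levels.
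\end{abstract}

\section{Introduction}

The link weights of a mobile robot network depend on the robot positions, so motion can be used to shape the network's spectrum. Zavlanos, Preciado and Jadbabaie \cite{ZPJ} proposed a gradient controller for the spectral moments of the adjacency matrix with weights $e^{-c\|x_i-x_j\|}$. They analyzed the Manhattan norm, under which the moments are convex while the order of the coordinates is fixed, and left the analysis of the Euclidean norm open. Their convergence argument presupposes that some configuration has the desired spectrum. In this paper we study which spectra are within reach, and by how much the others must be missed. The answers limit every controller.

When the weights can be chosen freely, Laplacian spectra can be assigned exactly \cite{FWD}, while recognizing the real spectra of nonnegative matrices is NP-hard \cite{BC}. For weights that come from positions, the closest work concerns kernel matrices. Upper bounds on the $k$-th eigenvalue that hold for all point distributions follow from the adaptive partitions of Birman and Solomyak \cite{BS} and Borzov \cite{Bor} in the Euclidean case, and from uniform approximation rates under mixed smoothness \cite{CKS} in the Manhattan case. More recent results treat eigenvalue asymptotics for singular measures \cite{KN}, worst-case effective dimension and information gain \cite{JAT}, shrinking configurations \cite{BU}, and smallest eigenvalues of separated point sets \cite{WI}. Bounds on individual eigenvalues do not describe the attainable spectra. Example~\ref{ex:complete} gives a target that obeys the classical decay bounds and is polynomially far from every configuration.

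We give a description that is complete up to logarithmic factors, for robots in a fixed cube. Put $\mu_k=1+\lambda_k$, with the eigenvalues in decreasing order, and let
\begin{equation}\label{eq:ab}
(\alpha,\beta)=\begin{cases}(2,\;2d-2),&\text{Manhattan, } d\ge2,\\ (1+\frac1d,\;1+\frac1d),&\text{Euclidean, } d\ge1.\end{cases}
\end{equation}
The two norms coincide when $d=1$. We prove that every configuration satisfies
\[
k^\alpha\mu_k\le C\log^\beta(n^2/\mu_j)\,j^\alpha\mu_j\qquad(j\le k,\ \mu_j>0),
\]
where $C$ depends only on $c$ and $d$, and that $\beta$ cannot be lowered. Conversely, every nonnegative list that starts at $n$ and has $k^\alpha\mu_k$ nonincreasing is attained within constant factors. Together these results estimate the best possible error for every target (Theorem~\ref{thm:main}). In the Manhattan case $\alpha$ does not depend on $d$, so additional dimensions enlarge the set of attainable spectra by only logarithmic factors (Corollary~\ref{cor:line}).

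The case $j=1$ of the inequality follows from the classical work above. To our knowledge, the sharp inequality for general $j$, its converse, and the reduction to a line are new. The Euclidean inequality uses Birman--Solomyak partitions. For the sharp Manhattan exponent we treat one coordinate as time and the others as a vector-valued state. This idea is borrowed from the induction on dimension of Laptev and Weidl \cite{LW}. We prove the required one-dimensional inequality using the forward and backward filters of Fraser and Potter \cite{FP}.

Section~\ref{sec:prelim} collects the tools and states the problem. Section~\ref{sec:main} contains the construction and the lower bound. Section~\ref{sec:examples} gives examples, which establish the sharpness claims.

\section{Preliminaries \& Problem Definition}\label{sec:prelim}

\subsection{Notation and Preliminaries}

A \emph{configuration} $x$ consists of $n\ge2$ positions $x_1,\dots,x_n\in[0,1]^d$, not necessarily distinct. For $c>0$ and $z\in\{1,2\}$, let
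\[
K(x)=\big[e^{-c\|x_i-x_j\|_z}\big]_{i,j=1}^n=I+A(x),
\]
where $A(x)$ is the adjacency matrix of \cite{ZPJ}. Cubes of other sizes correspond to other values of $c$. We write $\mu_1(P)\ge\dots\ge\mu_n(P)$ for the eigenvalues of a symmetric matrix $P$, and $\mu_k=\mu_k(x)$ for those of $K(x)$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $c$ and $d$. The matrix $K$ is positive semidefinite, $\tr K=n$, and $\mu_1\asymp n$ because all entries are at least $e^{-cd}$.

The number of robots in a set $Q$ is $\nu(Q)$. The entrywise product is denoted by $\circ$. By the Schur product theorem, $P\preceq P'$ and $B\succeq0$ imply $P\circ B\preceq P'\circ B$. For $P\succeq0$ and $t>0$ define
\[
E_P(t)=\sum_k\min\Big\{1,\frac{\mu_k(P)}t\Big\},\quad
\Phi_P(t)=\log\det\Big(I+\frac Pt\Big).
\]
Both increase with $P$ and decrease with $t$. Clearly $E_P\le2\Phi_P$ and $E_P(t)\le\min\{\rank P,\tr P/t\}$. Moreover,
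\begin{equation}\label{eq:count}
k\le E_P(\mu_k(P))\quad\text{if }\mu_k(P)>0.
\end{equation}

\begin{lemma}\label{lem:sub}
For $P,P'\succeq0$ we have $E_{P+P'}\le E_P+E_{P'}$ and $\Phi_{P+P'}(t)\le\Phi_P(t)+\tr P'/t$.
\end{lemma}

\begin{proof}
For $P_1,P_2\succeq0$, Weyl's inequalities give $E_{P_1+P_2}(t)\le\rank P_1+\tr P_2/t$. Equality holds when a matrix is split into its spectral parts above and below $t$. Adding these splittings of $P$ and $P'$ proves the first claim. The second follows from concavity of $\log\det$.
\end{proof}

The Fourier transform of $e^{-c\|\cdot\|_2}$ is proportional to $(c^2+\|\xi\|_2^2)^{-\sigma}$, where $\sigma=(d+1)/2$. The reproducing kernel Hilbert space $\mathcal H$ of this kernel is therefore the Sobolev space $H^\sigma(\R^d)$, with an equivalent norm \cite{Wen}. For $z=2$ we have $K=VV^*$, where $Vf=(f(x_i))_{i=1}^n$. Thus the $\mu_k$ are the min-max values of
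\begin{equation}\label{eq:ray}
\sum_if(x_i)^2\big/\|f\|_{\mathcal H}^2 .
\end{equation}
The reproducing property also gives
\begin{equation}\label{eq:holder}
|f(p)-f(q)|^2\le2c\,\|p-q\|_2\,\|f\|_{\mathcal H}^2 .
\end{equation}
The next two estimates are of a standard kind in scattered data approximation; see \cite{Wen,NWW}.

\begin{lemma}\label{lem:bump}
Let $z=2$. Suppose that $k$ axis-parallel cubes of side $h\le1$ each contain at least $m\ge1$ robots, and that their concentric doubles have disjoint interiors. Then $\mu_k\ge c_0hm$, where $c_0>0$ depends only on $c$ and $d$.
\end{lemma}

\begin{proof}
Fix a smooth $\varphi$ supported in $(-1,1)^d$ and equal to one on $[-\frac12,\frac12]^d$. Let $q_a$ be the centers of the cubes and put $f=\sum_au_a\varphi((\cdot-q_a)/h)$ for $u\in\R^k$. The supports are disjoint, so Cauchy--Schwarz in the Fourier domain gives
\[
\|f\|_{\mathcal H}^2\lesssim\|f\|_{L^2}\|f\|_{H^{d+1}}\lesssim h^{d/2}h^{-d/2-1}\|u\|_2^2 .
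\]
Since $\sum_if(x_i)^2\ge m\|u\|_2^2$, the claim follows from \eqref{eq:ray}.
\end{proof}

Let $|f|_Q$ be the Sobolev seminorm of order $\sigma$ on a cube $Q$, in the Slobodeckij sense if $\sigma$ is not an integer. For disjoint cubes, $\sum_Q|f|_Q^2\lesssim\|f\|_{\mathcal H}^2$. Put $\Gamma=\{0,1,\dots,d\}^d$.

\begin{lemma}\label{lem:interp}
Let $\|f\|_{\mathcal H}\le1$ and $Q=q+[0,(d+1)h)^d$. If $p,p'\in Q$ are at distance $s$, then
\[
|f(p)-f(p')|^2\lesssim s\,|f|_Q^2+s^2/h .
\]
If $f$ vanishes on $q+h\Gamma$, the last term can be omitted.
\end{lemma}

\begin{proof}
Let $\pi$ be the polynomial of degree at most $d$ in each variable that interpolates $f$ on $q+h\Gamma$. First let $h=1$. By Sobolev embedding, $f\mapsto f-\pi$ is bounded from $H^\sigma(Q)$ to $C^{1/2}(Q)$. It annihilates the polynomials of degree less than $\sigma$. The Bramble--Hilbert lemma, valid also for fractional order \cite{DS}, states that the $H^\sigma(Q)$ distance from $f$ to these polynomials is $O(|f|_Q)$. Hence the $C^{1/2}$ seminorm of $f-\pi$ on $Q$ is $O(|f|_Q)$. Both seminorms scale alike because $\sigma-d/2=1/2$, so this holds for every $h$.

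By \eqref{eq:holder}, the interpolated values differ by $O(\sqrt h)$, and so $\|\nabla\pi\|_2\lesssim h^{-1/2}$ on $Q$. If the values vanish, then $\pi=0$.
\end{proof}

\subsection{Problem Definition}

A \emph{target} is a list $\mu_1^\star\ge\dots\ge\mu_n^\star>0$ with sum $n$. It encodes desired adjacency eigenvalues $\mu_k^\star-1$, or equivalently a full set of $n$ desired moments. The spectrum of $K$ has this form whenever the positions are distinct. Define the \emph{mismatch}
\[
D(x)=\max_k\frac{\mu_k(x)}{\mu_k^\star}\cdot\max_k\frac{\mu_k^\star}{\mu_k(x)}\in[1,\infty].
\]
Both maxima are at least one, since the two lists have the same sum. Thus every $\mu_k(x)$ is within a factor $D(x)$ of $\mu_k^\star$, and $D(x)=1$ exactly when the control objective of \cite{ZPJ} is met.

\begin{problem}[Best attainable mismatch]\label{prob}
Given a target, estimate $D_{\min}=\inf_xD(x)$ and find a configuration that nearly attains it.
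\end{problem}

No controller that keeps the robots in the cube can do better than $D_{\min}$.

\section{Limits of Spectral Control}\label{sec:main}

Throughout, $\alpha$ and $\beta$ are given by \eqref{eq:ab}.

\subsection{Formation Design}

We insert the robots one at a time, each at a length scale chosen to produce one eigenvalue. The desired list may have arbitrarily large gaps, so the estimates must hold at the exact index.

\begin{theorem}\label{thm:design}
Let $\theta_1=n$, and let $k^\alpha\theta_k$ be nonnegative and nonincreasing for $1\le k\le n$. Then some configuration satisfies $\mu_k\asymp\theta_k$ for all $k$. In the Manhattan case it can be taken on one edge of the cube.
\end{theorem}

\begin{proof}
The Manhattan statement is the Euclidean statement for $d=1$, so let $z=2$. We may assume $\theta_n>0$. Otherwise apply the result to $\max\{\theta_k,\varepsilon k^{-\alpha}\}$, let $\varepsilon\to0$ and use compactness.

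\emph{Construction.} Put $b=d+1$ and $M=b^d=|\Gamma|$. The \emph{generation} of index $k$ is $g(k)=\lceil\log_Mk\rceil$. Let $w_k$ be the largest integer power of $b$ not exceeding $k^\alpha\theta_k/n$, and define the \emph{step} $s_k=b^{-g(k)}w_k$. The steps are nonincreasing powers of $b$ with $s_1=1$. They drop by a factor of at least $b$ between generations, and
\begin{equation}\label{eq:step}
s_k\,n/k\asymp\theta_k .
\end{equation}
Let $\gamma_1,\dots,\gamma_{M-1}$ be the nonzero elements of $\Gamma$, and set $x_1=0$. Divide generation $g\ge1$ into $M^{g-1}$ consecutive blocks of $M-1$ indices. The members of the $a$-th block are \emph{children} of robot $a$. If $k$ is the $i$-th member of that block, set
\[
x_k=x_a+s_k\gamma_i .
\]
Stop at $k=n$. Note that every existing robot receives new children in each complete generation.

The ancestors of a robot lie in distinct generations, so summing their displacements gives the base-$b$ expansion of its position, which lies in $[0,1)^d$. The place of a nonzero digit vector identifies the generation, and its value identifies the child. Hence the positions are distinct.

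At \emph{stage} $k$, assign each robot to its last ancestor of index at most $k$, counting a robot as its own ancestor. This gives $k$ clusters with the following properties.
\begin{itemize}
\item[(i)] $x_1,\dots,x_k$ are distinct points of $s_k\mathbb Z^d$.
\item[(ii)] For $k<n$, the cluster of $a$ lies in $x_a+[0,bs_{k+1})^d$.
\item[(iii)] Every cluster has $\asymp n/k$ robots.
\end{itemize}
Property (ii) follows from $d(1+b^{-1}+\cdots)=b$. For (iii), first let $k$ be a power of $M$. Each later complete generation multiplies all cluster sizes by $M$, and an incomplete one multiplies them by factors in $[1,M]$. For other $k$, compare with the neighboring powers of $M$, or with stage $n$.

\emph{Lower bound.} Consider the clusters of robots $1,\dots,k$ at stage $\min\{n,M^2k\}$. Each has $\gtrsim n/k$ robots. The cluster of $a$ lies in $x_a+[0,s_k/2]^d$, either by (ii) or because it is a singleton. By (i), the doubles of these cubes have disjoint interiors. Lemma~\ref{lem:bump} and \eqref{eq:step} give $\mu_k\gtrsim\theta_k$.

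\emph{Upper bound.} We have $\mu_1\le n$, so let $k\ge2$. By \eqref{eq:ray}, it suffices to prove $\sum_if(x_i)^2\lesssim s_kn/k$ whenever $\|f\|_{\mathcal H}\le1$ and $f(x_1)=\dots=f(x_{k-1})=0$. Let $i'$ be the ancestor assigned to robot $i$ at stage $k-1$. Then $f(x_{i'})=0$ and $\|x_i-x_{i'}\|_2\lesssim s_k$. If $k\le M$, the claim follows from \eqref{eq:holder}.

Otherwise choose $g\ge1$ with $M^g<k\le M^{g+1}$, and consider stage $k_0=M^{g-1}$. Its clusters have $O(n/k)$ robots, and $i$ and $i'$ belong to the same cluster. For $a\le k_0$, let $h_a$ be the step of the first child of $a$ in generation $g$. All later children of $a$, and their descendants, have steps at most $h_a$. So the cluster of $a$ lies in $Q_a=x_a+[0,bh_a)^d$. These cubes are disjoint by (i), since $bh_a\le s_{k_0}$.

Call $a$ \emph{regular} if all its children in generation $g$ have step $h_a$. In that case $f$ vanishes on $x_a+h_a\Gamma$. Lemma~\ref{lem:interp} now yields
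\[
\sum_if(x_i)^2\lesssim\frac nk\Big(s_k\sum_a|f|_{Q_a}^2+\sum_{a\text{ irregular}}\frac{s_k^2}{h_a}\Big).
\]
The first term in parentheses is $O(s_k)$. The step drops inside the block of each irregular $a$. Hence the corresponding $h_a$ are distinct powers of $b$, all at least $s_k$, and the second term is at most $2s_k$.
\end{proof}

\subsection{Eigenvalue Ratio Analysis}

We next show that the monotonicity in Theorem~\ref{thm:design} is nearly necessary. The first step turns a bound on one eigenvalue into a partition of the workspace. Dyadic cubes are half-open, and closed along the outer boundary.

\begin{lemma}\label{lem:part}
Let $z=2$, $T>0$ and $\mu_j\le T$. Then $[0,1]^d$ has a partition into dyadic cubes $Q$ whose sides satisfy $h_Q\le j^{-1/d}$ and $h_Q\nu(Q)\lesssim T$. There are $O(j)$ cubes of each size, and $O(\log(2+n/T))$ sizes.
\end{lemma}

\begin{proof}
Call $Q$ heavy if $c_0h_Q\nu(Q)>T$. The dyadic cubes of one size fall into $2^d$ parity classes, and within a class their doubles have disjoint interiors. By Lemma~\ref{lem:bump}, each class has fewer than $j$ heavy cubes. Start from the coarsest dyadic grid with side at most $j^{-1/d}$, which has $O(j)$ cubes, and repeatedly divide each heavy cube into its $2^d$ children. A heavy cube has side greater than $T/(c_0n)$, which bounds the number of sizes.
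\end{proof}

For $y_1,\dots,y_n\in[0,1]$, we call $[1+\min\{y_i,y_j\}]$ a \emph{Brownian matrix}. The following inequality is the key to the Manhattan case. Its leading coefficient is exactly $a$, which allows us to iterate it.

\begin{lemma}\label{lem:filter}
Let $G$ be a Brownian matrix and let $B\succeq0$ have rank $m$. For all $T>0$ and $a\ge1$,
\[
\Phi_{G\circ B}(T/a^2)\le a\,\big(\Phi_{G\circ B}(T)+3m\big).
\]
\end{lemma}

\begin{proof}
Write $B=[b_i^\top b_j]$ with $b_i\in\R^m$, and abbreviate $\Phi=\Phi_{G\circ B}$. Let $\xi(y)$ be a standard Brownian motion in $\R^m$ started from $N(0,I)$. Observe $b_i^\top\xi(y_i)$ with independent Gaussian noise of variance $T$, in increasing order of $y_i$. The observations have covariance $TI+G\circ B$. Below, values at $0$ are taken before all observations and values at $1$ after all of them.

The inverse error covariance $S$ of the Kalman filter starts at $S(0)=I$, satisfies $\dot S=-S^2$ between observations, and jumps by $b_ib_i^\top/T$ at $y_i$. Also $S(1)\succeq I/2$, since $\xi(1)$ has covariance $2I$. The determinant of $TI+G\circ B$ is the product of the innovation variances $T+b_i^\top S^{-1}b_i$, with $S$ taken just before observation $i$. Therefore $\Phi(T)$ is the sum of the jumps of $\log\det S$. Between jumps this function has derivative $-\tr S$, so
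\begin{equation}\label{eq:innov}
\Phi(T)=\int_0^1\tr S\,dy+\log\det S(1).
\end{equation}
Let $\tilde S$ be the same filter for noise variance $T/a^2$, and put $U=\tilde S/a$.

Define the backward filter $R$ by $R(1)=0$, $\dot R=R^2$, and jumps $-b_ib_i^\top/T$ as $y$ increases through $y_i$. Moving backward over a gap of length $h$ maps $R$ to $R(I+hR)^{-1}$, so $R$ exists and $R\succeq0$. The matrices
\[
H=S+R\succ0,\qquad Y=U/a+R
\]
have no jumps. Between observations,
\[
\dot H=R^2-S^2=RH-HS,\qquad\dot Y=R^2-U^2 .
\]
In particular,
\begin{align*}
\tfrac{d}{dy}H^{-1}&=SH^{-1}-H^{-1}R,\\
\tfrac d{dy}\log\det H&=\tr R-\tr S .
\end{align*}

On symmetric matrices use the inner product $\langle X,X'\rangle=\tr(XH^{-1}X')$, with norm $|\cdot|$. Then $\tr X=\langle X,R+S\rangle$. The continuous function $F=\tr(H^{-1}Y)$ satisfies
\[
\dot F=|R|^2-|U|^2-\langle R-S,\;U/a+R\rangle .
\]
Put $p=(1+1/a)/2$ and $q=1-p\ge0$. Completing the square and using convexity of $|\cdot|^2$, we obtain
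\begin{align*}
\dot F+\tr U&=\langle R,S\rangle-|U|^2+2\langle U,\,pS+qR\rangle\\
&\le\langle R,S\rangle+p|S|^2+q|R|^2\\
&=p\tr S+q\tr R\\
&=\tr S+q\,\tfrac d{dy}\log\det H .
\end{align*}
At the endpoints, $H(0)\succeq I$ and $H(1)=S(1)$. Also $Y(0)\preceq H(0)$, so $F(0)\le m$. Integration gives
\begin{equation}\label{eq:int}
F(1)+\int_0^1\!\tr U\,dy\le\int_0^1\!\tr S\,dy+q\log\det S(1)+m .
\end{equation}

Let $w_1,\dots,w_m>0$ be the eigenvalues of $S(1)^{-1}\tilde S(1)$, so that $F(1)=\sum_iw_i/a^2$. Since $\log w\le a+w/a$,
\[
\tfrac1a\log\det\tilde S(1)\le\tfrac1a\log\det S(1)+m+F(1).
\]
Add this to \eqref{eq:int}, and use \eqref{eq:innov} for both filters together with $q+1/a=1-q$. The result is
\[
\Phi(T/a^2)/a\le\Phi(T)-q\log\det S(1)+2m .
\]
The bound $S(1)\succeq I/2$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:double}
Let $G$ be a Brownian matrix, $B\succeq0$ and $P=G\circ B$. For every $t>0$,
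\begin{equation}\label{eq:double}
\Phi_P(t/4)\le2\Phi_P(t)+8E_B(t).
\end{equation}
If moreover $\mu_j(P)\le t$, then
\begin{equation}\label{eq:start}
\Phi_P(t)\le11j\log\big(1+\mu_1(P)/t\big)+40E_B(t).
\end{equation}
\end{lemma}

\begin{proof}
Split $B=B_1+B_2$ spectrally so that $E_B(t)=\rank B_1+\tr B_2/t$. We have $\tr(G\circ B_2)\le2\tr B_2$. Lemma~\ref{lem:sub}, and Lemma~\ref{lem:filter} for $B_1$ with $a=2$, give \eqref{eq:double}.

Put $u_k=\mu_k(P)/t$ and $\psi(u)=\log(1+4u)-2\log(1+u)$. Then \eqref{eq:double} reads $\sum_k\psi(u_k)\le8E_B(t)$. For $0\le u\le1$,
\[
\psi(u)=\log\Big(1+\frac{2u-u^2}{(1+u)^2}\Big)\ge\log\Big(1+\frac u4\Big)\ge\frac u5 .
\]
With $\Sigma=\sum_{u_k>1}\log(1+u_k)$, it follows that $\sum_{u_k\le1}u_k\le10\Sigma+40E_B(t)$. Hence $\Phi_P(t)\le11\Sigma+40E_B(t)$, and $\Sigma$ has fewer than $j$ terms.
\end{proof}

\begin{theorem}\label{thm:ratio}
For every configuration in $[0,1]^d$ and all $1\le j\le k\le n$ with $\mu_j>0$,
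\[
k^\alpha\mu_k\lesssim L^\beta\,j^\alpha\mu_j,\qquad L=\log(n^2/\mu_j).
\]
\end{theorem}

\begin{proof}
Note that $L\ge\log n$. We may assume $\mu_k>0$.

\emph{Euclidean norm.} Apply Lemma~\ref{lem:part} with $T=\mu_j$ to obtain $O(jL)$ cubes. Divide each into $q^d$ equal cells and choose a point in every cell. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the functions vanishing at these points, and write $K=V(I-\Pi)V^*+V\Pi V^*$. The first matrix has rank $O(jLq^d)$. By \eqref{eq:holder}, a robot in $Q$ contributes $O(h_Q/q)$ to the trace of the second. Thus
\[
E_K(t)\lesssim jL\big(q^d+T/(qt)\big).
\]
Take $t=\mu_k$ and $q=\lceil(T/t)^{1/(d+1)}\rceil$. By \eqref{eq:count}, $k\lesssim jL(\mu_j/\mu_k)^{1/\alpha}$, as required.

\emph{Manhattan norm: reduction.} We have $K=K_1\circ\dots\circ K_d$, where $K_r=[e^{-c|x_{ir}-x_{i'r}|}]_{i,i'}$. Let $G_r$ be the Brownian matrix of the $r$-th coordinates. The quadratic forms of $K_r$ and $G_r$ at $u$ are the squared norms of the functional $f\mapsto\sum_iu_if(x_{ir})$ on the respective reproducing kernel spaces. On $[0,1]$ both spaces are $H^1$ with equivalent norms, the second having squared norm $f(0)^2+\int_0^1(f')^2$. So $K_r$ and $G_r$ bound each other in the semidefinite order, up to constants. The same then holds for $K$ and $P_d$, where
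\[
P_r=G_1\circ\dots\circ G_r .
\]
It suffices to prove the inequality for the eigenvalues of $P_d$.

Put $T=\mu_j(P_d)\asymp\mu_j$. Since $G_r\succeq\mathbf{1}\mathbf{1}^\top$, every $G_r$ and $P_r$ is $\preceq P_d$. Each of these matrices therefore has $j$-th eigenvalue at most $T$ and largest eigenvalue at most $2^dn$. We claim that for $2\le r\le d$,
\begin{equation}\label{eq:claim}
E_{P_r}(t)\lesssim jL^{r-1}\sqrt{T/t},\qquad T/n^2\le t\le T .
\end{equation}
This implies the theorem. Indeed, if $\mu_k(P_d)<T/n^2$ there is nothing to prove, and otherwise we apply \eqref{eq:count} with $t=\mu_k(P_d)$.

\emph{Two coordinates.} For $r=1,2$, apply Lemma~\ref{lem:part} in dimension one to $K_r$, with a constant multiple of $T$. We obtain a partition $\mathcal J_r$ of $[0,1]$ into $O(jL)$ dyadic intervals, $O(j)$ of each length. They satisfy $|J|\le1/j$ and $|J|\nu_r(J)\lesssim T$, where $\nu_r(J)$ counts the robots with $r$-th coordinate in $J$.

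Let $\tau_J$ be the tent function of height one on $J$. The L\'evy--Ciesielski expansion of the Brownian covariance is
\[
1+\min\{y,y'\}=1+yy'+\sum_{J\text{ dyadic}}\frac{|J|}4\,\tau_J(y)\tau_J(y').
\]
Write $G_r=C_r+F_r$, where $F_r$ collects the terms whose interval is contained in a member of $\mathcal J_r$. Both parts are positive semidefinite, and
\begin{align*}
\rank C_r&\le|\mathcal J_r|+1\lesssim jL,\\
\tr F_r&\le\textstyle\sum_{J\in\mathcal J_r}|J|\nu_r(J)\lesssim jLT .
\end{align*}
Hence $E_{G_r}(T)\lesssim jL$, and \eqref{eq:start} gives $\Phi_{P_2}(T)\lesssim jL$. Now
\[
P_2\preceq G_1\circ C_2+C_1\circ G_2+F_1\circ F_2 .
\]
Each of the first two matrices is $\preceq P_2$. By Lemma~\ref{lem:filter} with $a=\sqrt{T/t}$, each has $E(t)\lesssim jL\sqrt{T/t}$.

The third matrix is a sum over the rectangles $J\times J'$ with $J\in\mathcal J_1$ and $J'\in\mathcal J_2$. Put $v_{JJ'}=|J||J'|\nu(J\times J')$. The products of tents $l$ levels below $J$ and $l'$ levels below $J'$ contribute a matrix of rank at most $2^{l+l'}$ and trace at most $2^{-l-l'}v_{JJ'}$. By Lemma~\ref{lem:sub},
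\begin{align*}
E_{F_1\circ F_2}(t)&\le\sum_{J,J'}\sum_{s\ge0}(s+1)\min\{2^s,\,2^{-s}v_{JJ'}/t\}\\
&\lesssim L\sum_{J,J'}\sqrt{v_{JJ'}/t},
\end{align*}
where we used $\log(2+v_{JJ'}/t)\lesssim L$. For fixed $J$, the intervals $J'$ with $|J'|\le|J|$ have total length $O(j|J|)$. Cauchy--Schwarz gives
\[
\sum_{J':|J'|\le|J|}\sqrt{v_{JJ'}}\lesssim\sqrt{|J|\nu_1(J)}\sqrt{j|J|}\lesssim\sqrt{T}\sqrt{j|J|}.
\]
There are $O(j)$ intervals of each dyadic length, and all lengths are at most $1/j$. So $\sum_J\sqrt{j|J|}\lesssim j$. The pairs with $|J|<|J'|$ are handled symmetrically. Thus $\sum_{J,J'}\sqrt{v_{JJ'}}\lesssim j\sqrt T$, which proves \eqref{eq:claim} for $r=2$.

\emph{Further coordinates.} Let $r\ge3$ and assume \eqref{eq:claim} for $r-1$. Apply Lemma~\ref{lem:double} to $P_r=G_r\circ P_{r-1}$. By \eqref{eq:start}, $\Phi_{P_r}(T)\lesssim jL^{r-2}$. Put $t_i=4^{-i}T$. As long as $t_i\ge T/n^2$, \eqref{eq:double} gives
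\[
2^{-i-1}\Phi_{P_r}(t_{i+1})\le2^{-i}\Phi_{P_r}(t_i)+O(jL^{r-2}).
\]
There are $O(L)$ such steps. Summing them, and using monotonicity between consecutive $t_i$ and $E\le2\Phi$, proves \eqref{eq:claim} for $r$.
\end{proof}

\subsection{The Best Attainable Mismatch}

We can now answer Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
For a target $\mu^\star$, let
\[
\Delta=\max_{1\le j\le k\le n}\frac{k^\alpha\mu_k^\star}{j^\alpha\mu_j^\star}.
\]
The best mismatch over configurations in $[0,1]^d$ satisfies
\[
\frac{\Delta}{\log^\beta(n/\mu_n^\star)}\lesssim D_{\min}\lesssim\Delta .
\]
\end{theorem}

\begin{proof}
The list
\begin{equation}\label{eq:env}
\theta_k=\frac n{\mu_1^\star}\min_{j\le k}\,(j/k)^\alpha\mu_j^\star
\end{equation}
satisfies the hypothesis of Theorem~\ref{thm:design}. All ratios $\theta_k/\mu_k^\star$ lie between $n/(\Delta\mu_1^\star)$ and $n/\mu_1^\star$, so the resulting configuration has $D(x)\lesssim\Delta$.

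For the lower bound, take any $x$. Since $\Delta\le n^2$, we may assume $D(x)\le n^2$. Then $\mu_j(x)\ge\mu_n^\star/n^2$ for all $j$. As $\mu_n^\star\le1$, this gives $\log(n^2/\mu_j(x))\le4\log(n/\mu_n^\star)$. At a pair $j,k$ attaining $\Delta$, Theorem~\ref{thm:ratio} yields
\[
\Delta\le D(x)\,\frac{k^\alpha\mu_k(x)}{j^\alpha\mu_j(x)}\lesssim D(x)\log^\beta(n/\mu_n^\star),
\]
which is the claim.
\end{proof}

\begin{corollary}\label{cor:line}
Let $z=1$ and $d\ge2$. For every configuration $x$ in $[0,1]^d$ there is a configuration $x'$ on one edge of the cube such that
\[
\frac{\mu_k(x)}{\log^{2d-2}(n^2/\mu_k(x))}\lesssim\mu_k(x')\lesssim\mu_k(x)
\]
for all $k$, where the left side is zero if $\mu_k(x)=0$.
\end{corollary}

\begin{proof}
Define $\theta$ by \eqref{eq:env} with $\mu(x)$ in place of $\mu^\star$. Since $\mu_1(x)\asymp n$, Theorem~\ref{thm:ratio} gives the stated bounds for $\theta_k$. Now apply Theorem~\ref{thm:design}.
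\end{proof}

\begin{remark}[Choice of norm]
The Manhattan norm was adopted in \cite{ZPJ} mainly for its convexity properties. Corollary~\ref{cor:line} shows that this choice also changes which targets can be approached. In the range where $\mu_k$ is at least inverse polynomial in $n$, leaving a line gains only a power of $\log n$ under the Manhattan norm. Under the Euclidean norm, each further dimension lowers $\alpha$ and can gain a power of $n$.
\end{remark}

\section{Extremal Examples}\label{sec:examples}

Let $n$ be large. The first two examples are configurations whose spectra have $\Delta\gtrsim\log^\beta n$ and $\mu_n\gtrsim n^{-3}$. Used as targets, these spectra have $D_{\min}=1$. So the exponent $\beta$ cannot be lowered in Theorem~\ref{thm:ratio} or Theorem~\ref{thm:main}, for either norm and in any dimension.

\begin{example}[Sharpness, Manhattan norm]
We use the restricted invertibility theorem of Bourgain and Tzafriri, in the form of Spielman and Srivastava \cite[Thm.~2]{SS} with $\epsilon=1/2$ and the identity operator. It states that if $v_1,\dots,v_p\in\R^m$ satisfy $\sum_iv_iv_i^\top=I$, then some $\lfloor m/4\rfloor$ of them have Gram matrix $\succeq\frac m{4p}I$.

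Let $\Lambda$ be the set of positive integer vectors $a$ with $a_1\cdots a_d\le N$. By the divisor sum estimate $|\Lambda|\asymp N\log^{d-1}N$, we can choose an integer $N\asymp n/\log^{d-1}n$ with $|\Lambda|\ge4n$. Define $\phi(y)\in\R^\Lambda$ by $\phi_a(y)=\prod_r\sqrt2\sin(\pi a_ry_r)$. On the grid $\{1,\dots,N\}^d/(N+1)$, orthogonality of the discrete sine basis gives $\sum_y\phi(y)\phi(y)^\top=(N+1)^dI$. Hence there are $n$ grid points with $[\phi(x_i)^\top\phi(x_j)]\succeq nI$.

Apply in each coordinate the expansion
\[
1+\min\{y,y'\}=1+yy'+\sum_{a\ge1}\frac{2\sin(\pi ay)\sin(\pi ay')}{\pi^2a^2},
\]
and keep only the products indexed by $\Lambda$. This gives $P_d\succeq\pi^{-2d}N^{-2}nI$, so
\[
\mu_n\gtrsim\frac{\log^{2d-2}n}{n},\qquad\Delta\ge\frac{n^2\mu_n}{\mu_1}\gtrsim\log^{2d-2}n .
\]
Any $n$ collinear robots in the cube include two at distance $O(1/n)$, which forces $\mu_n\lesssim1/n$. The factor in Corollary~\ref{cor:line} is therefore sharp as well.
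\end{example}

\begin{example}[Sharpness, Euclidean norm]
Let $m=\lfloor\log_2n\rfloor-1$. On one edge of the cube, place $2^a$ robots at $2^{-a}$ for $a=1,\dots,m$, and the others at $0$. The nonzero eigenvalues of $[\min\{y_i,y_j\}]$ are those of the $m\times m$ Toeplitz matrix $[2^{-|a-a'|/2}]$, whose symbol lies in $[1/6,6]$. Adding $\mathbf1\mathbf1^\top$, and comparing the Brownian matrix with $K$, gives $\mu_2\asymp\mu_m\asymp1$. Hence $\Delta\gtrsim m^\alpha\asymp\log^\beta n$.

Now move robot $i$ by $in^{-3}$ along the edge. The eigenvalues change by $O(1/n)$, so these estimates persist, and Lemma~\ref{lem:bump} gives $\mu_n\gtrsim n^{-3}$.
\end{example}

\begin{example}[Complete graph]\label{ex:complete}
The complete graph with all weights $1-n^{-2}$ gives the target $\mu_2^\star=\dots=\mu_n^\star=n^{-2}$, with $\mu_1^\star\asymp n$. It satisfies $\mu_k^\star\le nk^{-\alpha}$ for every $k$, so the classical decay bounds do not exclude it. Taking $j=2$ and $k=n$ in Theorem~\ref{thm:main} shows that $D_{\min}\gtrsim n^\alpha/\log^\beta n$.
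\end{example}

\begin{example}[A planar Euclidean spectrum]
By Theorem~\ref{thm:design}, some planar Euclidean network has eigenvalues $\mu_k^\star\asymp nk^{-3/2}$. As a Manhattan target this list has $\Delta\asymp\sqrt n$. In the cube of any fixed dimension $d\ge2$, every Manhattan configuration therefore has mismatch $\gtrsim\sqrt n/\log^{2d-2}n$.
\end{example}

\section{Conclusions and Future Research}

For robots in a fixed cube, the attainable spectra are described, up to logarithmic factors, by the condition that $k^\alpha(1+\lambda_k)$ be nonincreasing. The amount $\Delta$ by which a target violates this condition bounds the error of every controller from below, up to the factor $\log^\beta(n/\mu_n^\star)$, and an explicit formation attains error $O(\Delta)$. Under the Manhattan norm, this formation lies on a line.

Our estimates are multiplicative and do not decide exact realizability. Their constants depend on the dimension and on the size of the workspace. We do not know whether Corollary~\ref{cor:line} has an analogue that is uniform in the size of the workspace, or whether $\log(n/\mu_n^\star)$ can be replaced by $\log n$ when $\mu_n^\star$ is superpolynomially small.

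\end{document}
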